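\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,lmodern,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pos}[1]{[#1]_{+}}
\newcommand{\tl}{\underline{t}}
\newcommand{\lmin}{\underline{\lambda}}
\setlist[enumerate]{label=(\roman*),nosep,topsep=3pt}
\title{\bfseries When Mediators Can Only Suppress Safety Warnings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}\noindent
A laboratory that publishes evidence of an artificial intelligence (AI) hazard helps defenders but may prompt a competitor to accelerate. \citet{ding} shows that, with two progress levels and log-concave reporting costs, this game has a unique equilibrium outcome in which warnings occur. We find every equilibrium outcome that can arise when costless communication, mediation, or escrow is added, for any compactly supported distribution of progress. The mediator has no information of its own, makes no payments, and cannot stop the laboratory from publishing. A single competitor observes warnings, makes a binary choice, and would not accelerate if it knew there were no hazard. Progress raises both its gain from pursuit and the laboratory's loss. If reporting costs are independent of progress and the supply of warnings has increasing elasticity, a condition weaker than log-concavity, then every outcome is the unmediated one with a common fraction of warnings suppressed. We compute the feasible fractions exactly. Hence no such institution draws out more warnings or lowers the pursuit that each warning provokes. The elasticity condition is sharp: whenever it fails, some two-type environment has multiple equilibria with warnings, even without a mediator. In the unmediated game, uniqueness also extends to competitors with continuous effort or private costs.
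\end{abstract}

\section{Introduction}
In April 2026, Anthropic announced that an unreleased model had found serious software vulnerabilities, and it passed the unpatched details through coordinated disclosure. \citet{ding} uses this episode to motivate a game in which a verified warning protects the public while hinting to a competitor that the sender is ahead. Advanced laboratories have the most to lose from being chased, so they warn less often. Ding's main theorem identifies the unique rate of pursuit at which this selection and the competitor's response are consistent.

Could an intermediary do better? That theorem gives the laboratory two options, to publish or to keep quiet. A clearinghouse, in the spirit of the reporting institutions proposed by \citet{obrien}, could offer many more. It could inspect evidence in private, ask about progress, publish some findings and hold back others, and send the competitor deliberately noisy advice. Since mediation often enlarges the set of equilibria, uniqueness in the two-option game does not tell us what such an institution can achieve.

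We show that under a regularity condition on reporting costs it can only suppress warnings. Consider any costless procedure in which the laboratory remains free to conceal or publish its evidence, progress cannot be verified, and the competitor sees any warning before it acts. In every equilibrium of every such procedure, the laboratories that would have warned on their own now warn with a common probability $\lambda$, and no other laboratory warns. The pursuit caused by warnings is scaled by the same factor. The feasible values of $\lambda$ form an interval $[\lmin,1]$ with an explicit lower end.

This strengthens Ding's theorem in three ways. First, the conclusion covers all these procedures at once, which is new even for two progress levels and uniform costs. Ding's active and silent equilibria are the cases $\lambda=1$ and $\lambda=0$. Second, the hypotheses are weaker. Progress may have any compactly supported distribution, the competitor may already prefer to accelerate at its prior, and costs need not be log-concave. Third, the condition on costs cannot be weakened further if uniqueness is to hold across environments. We also give an example outside the condition in which a mediator raises the reporting rate from below $38\%$ to above $59\%$.

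The characterization concerns one competitor with a binary choice, and it holds approximately under small private shocks to that competitor's payoff. For continuous effort or large private shocks we prove uniqueness in the unmediated game only.

\section{Related literature}
The first relevant strand concerns disclosure that is costly \citep{verrecchia} or is observed by a strategic opponent \citep{wagenhofer}. The closest work is \citet{ding}, from which we take the disclosure game, the selection effect, and the accident technology. Its Theorem~1 treats two progress levels and uniform costs. Its Appendix~B extends uniqueness to log-concave cost distributions and to private competitor costs, still with two progress levels, no mediator, and a competitor that does not accelerate at its prior. \citet{bertomeu} study existence and uniqueness with privately known disclosure costs when disclosure reveals the state to a market. Here the variable that matters to the competitor is never verifiable.

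A second strand asks what an uninformed mediator can achieve \citep{myerson82,forges}. \citet{corrao} show that, when the sender's preferences are state independent, gains from mediation are tied to a failure of single crossing, and they extend the analysis to costly signaling. Single crossing also drives our result, but our sender's willingness to trade warnings against pursuit is private and correlated with progress. \citet{whitmeyer} show that a mediator who converts submitted evidence into recommendations can give the sender more than direct disclosure does. Our mediator cannot garble the one event that delivers mitigation, which is the public warning. \citet{pavlov} proves a robustness result of similar form in another game: in two-bidder all-pay auctions with independent private values and no reserve price, all communication equilibria are payoff equivalent to the Bayesian Nash equilibrium.

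Our proof combines two known devices. One represents an incentive-compatible menu as a lottery over posted prices \citep{myerson81,riley}. \citet{dworczak} uses such random cutoffs in mechanisms with transfers that are followed by a third party's response. The other tests a mediated outcome against the deviation to a Nash strategy, as in uniqueness proofs for correlated equilibrium \citep{liu,ui}. In our setting the price is paid in pursuit probability, and the competitor must be willing to impose it. Our condition on costs is the strict form of the increasing generalized failure rate property \citep{lariviere}, applied to the net return from reporting.

\section{Environment}
Laboratory $A$ privately knows its type $(r,t,k)$. The indicator $r\in\{0,1\}$ records whether it holds verifiable evidence of a hazard, and $p=\Pr(r=1)\in(0,1)$. Progress $t$ lies in a compact set $T\subset\mathbb R$ with least and greatest elements $\tl<\bar t$. Given $r=1$, its law $\mu$ has support $T$; given $r=0$, its law is arbitrary. The reporting cost $k\ge0$ is independent of $(r,t)$. Its distribution function $F$ is continuous, vanishes on $(-\infty,0]$, and is strictly increasing on $[0,b]$, where $b>0$ is the gross return to a warning.

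Write $w=1$ if a public warning appears, which requires $r=1$, and $w=0$ otherwise. Write $a=1$ if the competitor $B$ then accelerates, and $a=0$ otherwise.

\paragraph{The competitor.} Accelerating changes $B$'s payoff by $D(r,t)$, which is continuous in $t$ and strictly increasing in $t$ when $r=1$. Let $D_r=\E[D(r,t)\mid r]$ and $\bar D=(1-p)D_0+pD_1$. We assume
\begin{equation}\label{eq:domain}
D_0<0,\qquad D(1,\tl)<0<D(1,\bar t),\qquad \bar D\ne0.
\end{equation}
Thus $B$ would keep its pace if it knew there were no finding, and given a finding its preferred action depends on progress. The last condition excludes only exact indifference at the prior. Ding's model has $T=\{L,H\}$ and $\bar D<0$.

\paragraph{The reporting laboratory.} When $r=1$, the payoff of $A$ is
\begin{equation}\label{eq:A}
(b-k)w-K(t)a=K(t)(\tau w-a),\qquad \tau\equiv\frac{b-k}{K(t)},
\end{equation}
where $K$ is positive, continuous, and strictly increasing. The \emph{tolerance} $\tau$ is the largest increase in pursuit probability that $A$ would accept in order to warn. Its distribution is atomless, and $\tau<\bar y\equiv b/K(\tl)$ almost surely. When $r=0$, pursuit causes $A$ some strictly positive loss. This last assumption matters only because laboratories without evidence can now send messages.

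If warning adds $\ell$ to its expected pursuit loss, a laboratory with evidence warns with probability $F(b-\ell)$. Our regularity condition is
\begin{equation}\label{eq:E}\tag{E}
\text{for every }\rho>1,\quad \frac{F(b-\rho\ell)}{F(b-\ell)}\ \text{ is strictly decreasing in }\ell\in(0,b/\rho).
\end{equation}
Equivalently, $\log F(b-e^x)$ is strictly concave in $x<\log b$. With a continuous density $f$, it says that the elasticity $\ell f(b-\ell)/F(b-\ell)$ is strictly increasing. Every log-concave $F$ satisfies \eqref{eq:E}, because a strictly increasing concave function of $b-e^x$ is strictly concave in $x$. The converse is false.\footnote{Let $b=1$ and $F(k)\propto ke^{\eta k^2}$ on $[0,1]$. This is log-concave if and only if $\eta\le1/2$. In terms of $k=1-\ell$, the elasticity is $(1-k)(1/k+2\eta k)$, with derivative $-k^{-2}+2\eta(1-2k)$. Since $k^2(1-2k)\le1/27$, condition \eqref{eq:E} holds for all $\eta\in[0,27/2]$.}

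\paragraph{Protocols.} In the \emph{direct game}, $A$ chooses $w$, and $B$ observes $w$ and chooses $a$. A \emph{protocol} is any game with the payoffs above, described by nonempty sets of mixed strategies $S_0$ for $A$ when $r=0$, $S_1$ for $A$ when $r=1$, and $S_B$ for $B$. Each pair of strategies determines a law of $(w,a)$, which does not otherwise depend on $A$'s type. We require three properties.
\begin{enumerate}[label=(P\arabic*)]
\item \emph{Evidence can be concealed but not forged.} We have $S_0\subset S_1$, and $w=0$ under every strategy in $S_0$.
\item \emph{Evidence can be published.} Some strategy in $S_1$ yields $w=1$ whatever $B$ does.
\item \emph{The competitor moves last and sees warnings.} Given any strategy of $B$ and any $a_W,a_S\in[0,1]$, there is a strategy of $B$ that, against each strategy of $A$, leaves the law of $w$ unchanged and accelerates with probability $a_W$ if $w=1$ and $a_S$ if $w=0$.
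\end{enumerate}
The direct game is a protocol. So is its extension by any number of rounds of talk, by private display of the evidence to $B$ or to a mediator, by correlated recommendations, or by an optional escrow that takes irrevocable control of publication. The payoff \eqref{eq:A} does impose limits: messages are free, and both $b$ and $k$ accrue only upon publication.

An \emph{equilibrium} is a Bayesian Nash equilibrium, so our necessary conditions apply to every refinement. The equilibria that we construct are perfect Bayesian (PBE). The \emph{outcome} of an equilibrium is the pair of functions $(\hat w,\hat a)$ giving each type's probability of warning and of being pursued, up to null sets of types. It determines the expected payoffs specified above. An equilibrium is \emph{active} if warnings have positive probability.

\section{Equilibrium}
Suppose that warning raises the probability of pursuit by $y\in\mathbb R$, which we call the \emph{price} of a warning. A laboratory with evidence then warns when $\tau\ge y$. Define
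\[
z_t(y)=F(b-K(t)y),\qquad Z(y)=\int z_t(y)\,d\mu,\qquad \Phi(y)=\int D(1,t)z_t(y)\,d\mu .
\]
The reporting rate $Z(y)$ is positive exactly when $y<\bar y$. The ex ante gain to $B$ from accelerating after warnings is $p\Phi(y)$, and its gain from accelerating after silence is $\bar D-p\Phi(y)$. With $\Pos{x}=\max\{x,0\}$ and $\sup\emptyset=0$, put
\begin{equation}\label{eq:ystar}
y^*=\sup\bigl\{y\in[0,1]:p\Phi(y)>\Pos{\bar D}\bigr\},\qquad
(a_W^*,a_S^*)=\begin{cases}(y^*,0),&\bar D<0,\\ (1,1-y^*),&\bar D>0.\end{cases}
\end{equation}
For $\lambda\in[0,1]$, let $O_\lambda$ be the outcome
\begin{equation}\label{eq:O}
\hat w=\lambda\,\ind\{r=1,\ \tau\ge y^*\},\qquad \hat a=a_S^*+y^*\hat w .
\end{equation}

\begin{theorem}[Disclosure and pursuit under every protocol]\label{th:main}
Assume \eqref{eq:domain} and \eqref{eq:E}. Then $y^*<\bar y$. Let
\begin{equation}\label{eq:lambda}
\lmin=\frac{\Pos{\bar y-1}}{\bar y-y^*}\quad\text{if }\bar D<0,\qquad\qquad \lmin=1\quad\text{if }\bar D>0.
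\end{equation}
\begin{enumerate}
\item Every equilibrium of every protocol has outcome $O_\lambda$ for some $\lambda\in[\lmin,1]$.
\item Each such $O_\lambda$ is the outcome of a PBE of some protocol.
\item The direct game has the unique active equilibrium outcome $O_1$, in which $B$ accelerates with probability $a_W^*$ after a warning and $a_S^*$ after silence. It also has an equilibrium without warnings if and only if $\bar D<0$ and $b\le K(\tl)$. Both outcomes, when they exist, are supported by PBE.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. However elaborate a protocol is, it presents $A$ with a menu of warning and pursuit probabilities, and this menu acts like a lottery over prices. Suppose $\bar D<0$ and $0<y^*<1$. A price below $y^*$ attracts a pool that $B$ wants to pursue, yet supplies less pursuit than $y^*$. A price between $y^*$ and $\bar y$ attracts a pool that $B$ does not want to pursue, yet supplies more. Both departures hurt $B$, so averaging cannot make them cancel. The competitor would ignore the mediator and pursue each warning with probability $y^*$. The only prices left are $y^*$ and those that nobody accepts, and the latter amount to random suppression. The bound $\lmin$ is reached when the most eager laboratory would rather publish by itself and face certain pursuit.

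Thus every active equilibrium of every protocol has the same distribution of progress among warnings. Every type of $A$ weakly prefers $O_1$ to the other outcomes. If $a_W^*=1$, then $\lmin=1$, and the outcome is unique across all protocols. When $\lambda<1$, the theorem fixes each type's total probability of pursuit, but not how it is split between published and suppressed findings.

The conclusion does not depend on exact optimization by the competitor.

\begin{corollary}[Stability]\label{cor:stable}
Fix an environment satisfying \eqref{eq:domain} and \eqref{eq:E}. For every $\delta>0$ there is $\varepsilon>0$ with the following property. In any protocol, if each type of $A$ best responds and $B$ is within $\varepsilon$ of its best ex ante payoff, then the outcome is within $\delta$ of some $O_\lambda$, $\lambda\in[\lmin,1]$, in $L^1$ distance over types.
\end{corollary}

In particular, the corollary applies when $B$'s gain from accelerating has a private shock that is independent of $A$'s type and bounded by $\varepsilon$.

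\subsection{Closed forms and the role of the cost condition}
Suppose $F(k)=(k/C)^\gamma$ on $[0,C]$, with $\gamma>0$ and $b\le C$, and let $\bar D<0<D_1$. For $y>0$, the sign of $\Phi(y)$ depends only on $b/y$. Hence $y^*=\min\{1,b/b^\dagger\}$, where $b^\dagger$ is the unique solution above $K(\tl)$ of
\[
\int D(1,t)\,\Pos{b^\dagger-K(t)}^{\gamma}\,d\mu=0 .
\]
With two types and $\gamma=1$, this is the threshold in Ding's Theorem~1. For $b\le b^\dagger$, the law of progress among warnings is proportional to $\Pos{b^\dagger-K(t)}^\gamma\,d\mu$. It depends neither on the reporting reward nor on the protocol.

For general costs, the next result separates the conclusion that needs no regularity from those that do.

\begin{proposition}[Sharpness]\label{prop:sharp}\leavevmode
\begin{enumerate}
\item Assume \eqref{eq:domain} but not \eqref{eq:E}. In any active equilibrium of any protocol, pursuit has positive probability if and only if $D_1>0$.
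\item If $(F,b)$ violates \eqref{eq:E}, there is a two-type environment satisfying \eqref{eq:domain}, with $\bar D<0$, whose direct game has two active PBE with different pursuit probabilities after a warning.
\item There is a two-type environment satisfying \eqref{eq:domain} and violating \eqref{eq:E} in which a mediated PBE has more warnings, and less pursuit per warning, than every active equilibrium of the direct game.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is proved in Appendix~\ref{app:main}.

For (ii), choose $\rho$ for which the ratio in \eqref{eq:E} is not strictly decreasing. The ratio is continuous, takes values in $(0,1)$, and tends to $1$ and $0$ at the left and right ends of its domain. It is therefore not injective, so it takes a common value $\kappa$ at two points $\ell_1\ne\ell_2$. Take two equally likely types with $K(L)=b/\rho$, $K(H)=b$, $D(1,L)=-\kappa$, and $D(1,H)=1$. Set $p=1/2$ and $D_0=-1$. At $y_i=\rho\ell_i/b\in(0,1)$ we have $\Phi(y_i)=0$ and $\bar D-p\Phi(y_i)<0$. Hence $(a_W,a_S)=(y_i,0)$ gives an active PBE for $i=1,2$.

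For (iii), let $b=1$, $p=1/2$, and $D_0=-1$. Take two equally likely types with $K(L)=1$, $K(H)=2$, $D(1,L)=-1$, and $D(1,H)=2$. Let $Q(y)=120F(1-y)$ be linear between the points listed below. Then $240\Phi(y)=2Q(2y)-Q(y)$ and $240Z(y)=Q(2y)+Q(y)$.
\[
\begin{array}{c|ccccccc}
y&0&1/32&1/16&1/8&1/4&1/2&1\\ \hline
Q&120&117&59&30&10&8&0\\
240\,\Phi&120&1&1&-10&6&-8&0\\
240\,Z&240&176&89&40&18&8&0
\end{array}
\]
The only other kink of $\Phi$ in $[0,1/16]$ is at $1/64$, where $240\Phi=115.5$, and $\Phi$ is constant on $(-\infty,0]$. So $\Phi(y)>0$ for all $y\le1/16$. At such a price $B$'s best response is $(a_W,a_S)=(1,0)$, which is inconsistent with that price. Every active direct equilibrium therefore has $a_W\ge y>1/16$ and a reporting rate of at most $89/240$.

Now let a mediator draw $y$ from $\{1/32,\,1/8,\,1/4\}$ with probabilities $40/52$, $7/52$, and $5/52$, and reveal it to $A$ alone. If $A$ warns, the mediator recommends pursuit with probability $y$. After silence it sends no message. If $B$ pursues exactly when advised to, $A$ warns when $\tau\ge y$. The table gives
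\[
\E\,\Phi(y)\propto 40-70+30=0,\qquad \E\,y\Phi(y)\propto \tfrac{40}{32}-\tfrac{70}{8}+\tfrac{30}{4}=0 .
\]
So $B$ is indifferent after either recommendation, and its gain after silence is $\bar D<0$. This is a PBE. Its reporting rate is $\E Z(y)=19/32$, and its pursuit per warning is $\E[yZ(y)]/\E Z(y)=37/988<1/16$.
\end{proof}

For a given $(F,b)$, three statements are therefore equivalent: condition \eqref{eq:E}; uniqueness of the active outcome of the direct game in all two-type environments satisfying \eqref{eq:domain}; and the conclusion of Theorem~\ref{th:main} in all environments satisfying \eqref{eq:domain}.

\section{Accident risk and the limits of intermediation}
Following \citet{ding}, let the accident probability be $\pi_r^0+d_ra-\sigma w\in[0,1]$, with $d_1>d_0\ge0$ and $\sigma>0$. Let $b=L_A\sigma+s$ and $K(t)=J(t)+L_Ad_1$. Here $L_A>0$ is $A$'s loss in an accident, $s\ge0$ is an external reward for warning, and $J(t)\ge0$ is the competitive loss from pursuit. Ding shows that unsubsidized warnings lower risk in the direct game. Theorem~\ref{th:main} implies that no protocol lowers it further.

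\begin{proposition}[Safety across protocols]\label{prop:safety}
Assume \eqref{eq:domain} and \eqref{eq:E}. Let $\Delta$ be the equilibrium change in the accident probability, relative to a benchmark with no warnings in which $B$ acts on its prior.
\begin{enumerate}
\item If $\bar D<0$, the values of $\Delta$ attainable across protocols are exactly
\[
\lambda\,pZ(y^*)(d_1y^*-\sigma),\qquad \lambda\in[\lmin,1].
\]
If also $s=0$, the active equilibrium of the direct game attains the lowest risk.
\item If $\bar D>0$, all protocols give the same $\Delta$, and $\Delta\le-pZ(y^*)\sigma<0$ whatever the reward.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i) the benchmark has $a=0$, and the formula follows from \eqref{eq:O}. If $s=0$, then $y^*<\bar y=L_A\sigma/K(\tl)\le\sigma/d_1$, so $\Delta$ is smallest at $\lambda=1$. In (ii) the outcome is $O_1$ and the benchmark has $a=1$, so pursuit can only fall.
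\end{proof}

When rewards are so large that warnings raise risk, a mediator can therefore remove at most the share $1-\lmin$ of the excess, and cannot reverse its sign. When the competitor is already racing, the ability to warn helps twice: warnings bring mitigation, and silence may persuade the competitor to slow down.

\subsection{A numerical illustration}
Ding's example has $p=.2$, $\mu(H)=.7$, $D(1,L)=-6$, $D(1,H)=4$, $D_0=-2$, $K(L)=1$, $K(H)=3$, costs uniform on $[0,12]$, $d_1=.04$, and $\sigma=.03$. Then $b^\dagger=6.6$ and $\lmin=\Pos{b-1}/(b-y^*)$. Table~\ref{tab:example} gives the full range of outcomes. Warnings raise risk when $b>4.95$, and throughout that range $\lmin>.94$. No protocol removes as much as $6\%$ of the excess risk.

\begin{table}[htbp]\centering
\caption{The range of equilibrium outcomes over all protocols}\label{tab:example}
\begin{tabular}{@{}lrrrr@{}}\toprule
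 &$b=.75$&$b=4$&$b=6$&$b=7$\\ \midrule
Pursuit per warning, $y^*$&.114&.606&.909&1\\
Smallest surviving share of warnings, $\lmin$&0&.884&.982&1\\
$\Delta$ at $\lambda=1$, percentage points&$-.0202$&$-.0244$&$+.0405$&$+.0767$\\
$\Delta$ at $\lambda=\lmin$, percentage points&0&$-.0216$&$+.0398$&$+.0767$\\ \bottomrule
\end{tabular}
\end{table}

\section{Implications for evidence and institutional design}
First, under the hypotheses of Theorem~\ref{th:main}, an institution that increases reporting must do more than handle messages. It could audit progress, pay for reports, compel them, or deliver mitigation that the competitor cannot observe. The confidential channel in Ding's Proposition~3 works in the last way, and so is not a protocol in our sense.

Second, within the model, an analyst need not observe private contacts between laboratories in order to interpret public warnings. The composition of warnings is the same under every active protocol. When $\bar D<0$, so is the ratio of the frequency of acceleration to the frequency of warnings.

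Third, the shape of the cost distribution matters for design. The example in Proposition~\ref{prop:sharp} has reporting costs concentrated in separate clusters, and there a mediator with no additional powers is valuable.

\section{Conclusion}
With one competitor making a binary choice, and with increasing elasticity of reporting, the pursuit that a warning provokes is fixed by preferences and the distribution of types. Communication can suppress a bounded share of warnings, but it cannot change their composition or their price. The same elasticity condition is necessary for uniqueness across two-type environments without a mediator. We have not characterized mediated outcomes with several competitors, continuous effort, or costs paid on filing with the mediator.

\appendix
\section{Equilibrium proofs}\label{app:main}
We begin with two lemmas, one on selection and one on the menu that a protocol offers.

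\begin{lemma}[Selection]\label{lem:selection}
Let $g:T\to\mathbb R$ be continuous and strictly increasing, with $g(\tl)<0$. Put $\bar g=\int g\,d\mu$ and $\Phi_g(y)=\int g(t)z_t(y)\,d\mu$.
\begin{enumerate}[label=(\alph*)]
\item We have $\Phi_g(y)\ge Z(y)\bar g$ for $y\le0$, with equality at $0$, and $\Phi_g(y)<Z(y)\bar g$ for $0<y<\bar y$. Moreover, $\Phi_g(y)<0$ for all $y<\bar y$ close enough to $\bar y$.
\item Under \eqref{eq:E}, if $0\le y<y'<\bar y$ and $\Phi_g(y')\ge0$, then $\Phi_g(y)>\Phi_g(y')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The difference $\Phi_g(y)-Z(y)\bar g$ is the covariance of $g(t)$ and $z_t(y)$ under $\mu$. For $y\le0$, $z_t(y)$ is nondecreasing in $t$, and it is constant at $y=0$. For $0<y<\bar y$, it is continuous, nonincreasing, and nonconstant on the support of $\mu$. This gives the two inequalities. Finally, for $y>0$, $z_t(y)>0$ requires $K(t)<b/y$. As $y\uparrow\bar y$, this confines $t$ to a neighborhood of $\tl$ on which $g<0$.

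(b) The set $T'=\{t:z_t(y')>0\}$ is an initial segment of $T$ with positive measure. On $T'$ the ratio $z_t(y')/z_t(y)$ is strictly decreasing in $t$. For $y>0$ this is \eqref{eq:E} with $\ell=K(t)y$ and $\rho=y'/y$, and for $y=0$ it follows from strict monotonicity of $F$. Since $\Phi_g(y')\ge0$, the point $t_0=\min\{t\in T:g(t)\ge0\}$ exists and lies in $T'$. Let $c=z_{t_0}(y)/z_{t_0}(y')\ge1$. Then
\[
g(t)\,[z_t(y)-c\,z_t(y')]\ge0\qquad\text{for all }t\in T,
\]
with strict inequality on $\{t<t_0\}$. That set is a neighborhood of $\tl$ in $T$, so it has positive measure. Integrating gives $\Phi_g(y)>c\,\Phi_g(y')\ge\Phi_g(y')$.
\end{proof}

\begin{lemma}[Lottery over prices]\label{lem:menu}
Let $M\subset[0,1]^2$ be compact and contain a point $(0,a_0)$ and a point with first coordinate $1$. There are a probability measure $\nu$ on $\mathbb R$ with finite mean and a number $\alpha_S\in[0,a_0]$ such that
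\[
P(\tau)\equiv\alpha_S+\int_{(-\infty,\tau]}y\,d\nu\in[0,1]\ \text{ for all }\tau,\qquad \alpha_W\equiv\alpha_S+\int y\,d\nu\in[0,1].
\]
For all but countably many $\tau$, the unique maximizer of $\tau w-a$ over $(w,a)\in M$ is $\bigl(\nu((-\infty,\tau]),P(\tau)\bigr)$.
\end{lemma}

\begin{proof}
The function $U(\tau)=\max_M(\tau w-a)$ is convex on $\mathbb R$, with slopes in $[0,1]$. Since $U(\tau)\ge-a_0$ and $U(\tau)\ge\tau-1$, its right derivative $U'_+$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$. So $U'_+$ is the distribution function of a probability measure $\nu$.

Define $P(\tau)=\tau U'_+(\tau)-U(\tau)$. The first coordinate of any maximizer is a subgradient of $U$. Hence, outside the countable set of kinks of $U$, the maximizer is unique and equals $(U'_+(\tau),P(\tau))$. By right continuity, $P\in[0,1]$ everywhere. Integration by parts gives
\[
P(\tau')-P(\tau)=\int_{(\tau,\tau']}y\,d\nu\qquad(\tau<\tau').
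\]
Applying this on each half-line shows that $\int|y|\,d\nu\le2$. The limits $\alpha_S=P(-\infty)$ and $\alpha_W=P(+\infty)$ therefore exist, lie in $[0,1]$, and satisfy the stated formulas. Finally, $P(\tau)\le-U(\tau)\le a_0$ for $\tau<0$, so $\alpha_S\le a_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1. The candidate is an equilibrium of the direct game.}
Apply Lemma~\ref{lem:selection} to $g=D(1,\cdot)$, and write $\Phi^*=\Phi(y^*)$. The function $\Phi$ is continuous and vanishes on $[\bar y,\infty)$.

Suppose $D_1\le0$, so that $\bar D<0$. For $y\le0$, part (a) gives $\Phi(y)\ge Z(y)D_1\ge D_1$. Together with the strict inequality in part (a), this yields
\begin{equation}\label{eq:neg}
\bar D-p\Phi(y)\le(1-p)D_0<0\quad(y\le0),\qquad \Phi(y)<0\quad(0<y<\bar y).
\end{equation}
Since also $\Phi(0)\le0$, we have $y^*=0$, and never accelerating is a best response at that price.

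Suppose $D_1>0$. Then $\Phi(0)>0$, and part (a) gives a zero $\hat y\in(0,\bar y)$. By parts (a) and (b),
\begin{equation}\label{eq:shape}
\Phi\ge\Phi(0)\text{ on }(-\infty,0],\quad \Phi\text{ strictly decreases on }[0,\hat y],\quad \Phi<0\text{ on }(\hat y,\bar y).
\end{equation}
Thus $y^*\le\hat y<\bar y$ and $\Phi^*\ge0$. If $\bar D<0$, then $y^*=\min\{1,\hat y\}$. The gain $p\Phi^*$ after a warning is zero unless $y^*=1$, and the gain $\bar D-p\Phi^*$ after silence is negative. If $\bar D>0$, then $\Phi^*>0$. The gain after silence is then nonnegative if $y^*=0$, zero if $0<y^*<1$, and nonpositive if $y^*=1$.

In every case $(a_W^*,a_S^*)$ is a best response at the price $y^*=a_W^*-a_S^*$. Both messages have positive probability, so $O_1$ is an active PBE outcome of the direct game.

\emph{Step 2. One inequality for every protocol.}
Fix an equilibrium of a protocol. All types with $r=0$ minimize the probability of pursuit over $S_0$, so they face a common probability $a_0$. Let $M$ be the closure of the set of pairs $(\Pr(w=1),\Pr(a=1))$ attainable with strategies in $S_1$ against $B$'s equilibrium strategy. By (P1) and (P2), Lemma~\ref{lem:menu} applies. By \eqref{eq:A}, each type with $r=1$ maximizes $\tau w-a$ over $M$. Since $\tau$ is atomless, almost every such type has
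\begin{equation}\label{eq:rep}
\hat w=\int\ind\{\tau\ge y\}\,d\nu(y),\qquad \hat a=\alpha_S+\int y\,\ind\{\tau\ge y\}\,d\nu(y).
\end{equation}
By Fubini's theorem, $B$'s equilibrium gain from acceleration is
\[
(1-p)a_0D_0+p\alpha_SD_1+p\int y\,\Phi(y)\,d\nu .
\]
By (P3), $B$ could instead respond to $w$ with $(a_W^*,a_S^*)$ and gain $a_S^*\bar D+py^*\int\Phi\,d\nu$. This deviation is not profitable, so
\begin{equation}\label{eq:key}
0\le(1-p)(a_0-\alpha_S)D_0+(\alpha_S-a_S^*)\bar D+p\int(y-y^*)\Phi(y)\,d\nu .
\end{equation}
We next write the right side as a sum of nonpositive terms.

\emph{Step 3. The case $D_1\le0$.}
Here $y^*=a_S^*=0$. Substituting $\alpha_S=P(0)+\int_{y<0}|y|\,d\nu$ in the second term turns \eqref{eq:key} into
\[
0\le(1-p)(a_0-\alpha_S)D_0+P(0)\bar D+\int_{y<0}|y|\,\bigl(\bar D-p\Phi(y)\bigr)\,d\nu+p\int_{y>0}y\,\Phi(y)\,d\nu .
\]
All four terms are nonpositive by Lemma~\ref{lem:menu} and \eqref{eq:neg}, so all vanish. It follows that $a_0=\alpha_S$, that $P(0)=0$, and that $\nu$ has no mass on $(-\infty,0)\cup(0,\bar y)$. Hence
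\begin{equation}\label{eq:thin}
a_0=\alpha_S=0,\qquad \nu\bigl(\{y^*\}\cup[\bar y,\infty)\bigr)=1 .
\end{equation}
Whenever \eqref{eq:thin} holds with $\bar D<0$, put $\lambda=\nu(\{y^*\})$. Since $\tau<\bar y$ almost surely, \eqref{eq:rep} gives the outcome $O_\lambda$. Also $1\ge\alpha_W\ge\lambda y^*+(1-\lambda)\bar y$, which gives $\lambda\ge\lmin$.

\emph{Step 4. The case $D_1>0$.}
Using $\int(y-y^*)\,d\nu=(\alpha_W-a_W^*)-(\alpha_S-a_S^*)$, rewrite \eqref{eq:key} as
\begin{align*}
0\le{}&(1-p)(a_0-\alpha_S)D_0+(\alpha_S-a_S^*)(\bar D-p\Phi^*)+(\alpha_W-a_W^*)\,p\Phi^*\\
&+p\int(y-y^*)\bigl(\Phi(y)-\Phi^*\bigr)\,d\nu .
\end{align*}
The first term is nonpositive because $\alpha_S\le a_0$. The second and third are nonpositive because $a_S^*$ and $a_W^*$ are best responses at the price $y^*$, and $\alpha_S,\alpha_W\in[0,1]$. By \eqref{eq:shape}, the integrand in the fourth is nonpositive everywhere. It is strictly negative on $(y^*,\bar y)$, on $(-\infty,y^*)$ if $y^*>0$, and on $[\bar y,\infty)$ if $\Phi^*>0$. All four terms therefore vanish. In particular, $a_0=\alpha_S$.

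If $\Phi^*=0$, then $y^*=\hat y>0$, and $\bar D<0$ by Step~1. The second term gives $\alpha_S=0$ and the fourth gives the rest of \eqref{eq:thin}. The conclusion follows as in Step~3.

If $\Phi^*>0$, then $a_W^*=1$, and the third term gives $\alpha_W=1$. When $y^*>0$, the fourth term forces $\nu$ to be the point mass at $y^*$. When $y^*=0$, it confines $\nu$ to $(-\infty,0]$. The mean of $\nu$ is $1-\alpha_S\ge0$, so $\nu$ is again the point mass at $y^*$. Hence $a_0=\alpha_S=1-y^*=a_S^*$, and the outcome is $O_1$. This proves (i).

\emph{Step 5. Implementation.}
Step~1 implements $O_1$. Let $\lambda\in[\lmin,1)$, so that $\bar D<0$. Give a laboratory with evidence three options: silence, publication in its own name, or an unobserved and irrevocable deposit with an escrow that publishes with probability $\lambda$. Let $B$ accelerate with probability $0$ after silence, $y^*$ after an escrow warning, and $1$ after self-publication. Self-publication will be off path, and $B$ attributes it to $r=1$ and $t=\bar t$.

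The three options pay $A$, in units of $K(t)$, the amounts $0$, $\tau-1$, and $\lambda(\tau-y^*)$. The inequality $\tau-1\le\lambda(\tau-y^*)$ holds at $\tau=y^*$, and it holds at $\tau=\bar y$ because $\lambda\ge\lmin$. By linearity it holds between these points, so types with $\tau\ge y^*$ optimally deposit. Types with $\tau<y^*\le1$ optimally stay silent.

If $\lambda>0$, the posterior after an escrow warning equals the posterior after a warning in Step~1, so $y^*$ is a best response. The gain after silence is $\bar D-\lambda p\Phi^*$, a convex combination of the nonpositive numbers $\bar D$ and $\bar D-p\Phi^*$. This is a PBE with outcome $O_\lambda$, which proves (ii).

\emph{Step 6. The direct game.}
In the direct game almost every type has a strict preference over $w$, so (i) forces $\lambda\in\{0,1\}$. An active equilibrium thus has outcome $O_1$. An equilibrium without warnings requires $\lmin=0$, that is, $\bar D<0$ and $b\le K(\tl)$. Under these conditions it is supported by $(a_W,a_S)=(1,0)$, with an unexpected warning attributed to $\bar t$. This proves (iii).
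\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
Suppose that for some $\delta$ there are counterexamples with $\varepsilon_n\to0$. Define $M_n$ and $a_{0,n}$ as in Step~2. Along a subsequence, $a_{0,n}\to a_0$ and $M_n\to M$ in the Hausdorff metric. The limit $M$ satisfies the hypotheses of Lemma~\ref{lem:menu}. At every $\tau$ with a unique maximizer over $M$, the maximizers over $M_n$ converge to it. The outcomes therefore converge almost everywhere, and in $L^1$, to the outcome given by $a_0$ and \eqref{eq:rep}.

The gain to $B$ from switching to $(a_W^*,a_S^*)$ is $\E[D(r,t)(a_S^*+y^*\hat w-\hat a)]$, which is continuous in $L^1$. It is at most $\varepsilon_n$ along the sequence, so the limit satisfies \eqref{eq:key}. By Steps~3 and~4, the limit is $O_\lambda$ for some $\lambda\in[\lmin,1]$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(i)]
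When $D_1\le0$, Steps~1--3 do not use \eqref{eq:E}, and they show that $\hat a=0$ almost surely.

Let $D_1>0$, and suppose that an active equilibrium has $\hat a=0$ almost surely. The representation \eqref{eq:rep} does not use \eqref{eq:E}. We have $a_0=0$, so $\alpha_S=0$, and $P(0)\ge0$ then rules out mass of $\nu$ below zero. For each $y\in(0,\bar y)$, types with $\tau\ge y$ have positive probability and satisfy $P(\tau)\ge P(y)$. So $P(y)=0$, and $\nu$ has no mass on $(0,\bar y)$. Activity now requires $\nu(\{0\})>0$. By accelerating exactly when $w=1$, $B$ would gain $p\,\nu(\{0\})F(b)D_1>0$, a contradiction.
\end{proof}

\section{Robustness: continuous effort and private competitor costs}\label{app:effort}
Return to the direct game, and let $B$ choose an effort $a\in[0,1]$ with payoff $\int_0^aD(e;r,t)\,de$. The payoff \eqref{eq:A} is unchanged. Assume that the marginal return $D(e;r,t)$ is continuous in $(e,t)$, strictly decreasing in $e$, and strictly increasing in $t$ when $r=1$. Define $D_r(e)$ and $\bar D(e)$ as before, and replace \eqref{eq:domain} by
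\begin{equation}\label{eq:domain2}
D(0;1,\tl)<0,\qquad D_0(e)<\Pos{D_1(e)}\quad\text{for all }e\in[0,1].
\end{equation}
No sign restriction is placed on $\bar D(e)$, so silence may be followed by positive effort.

This formulation also covers a binary choice with gain $v_t-hr-c$, where $B$ privately draws an independent cost $c$ from a continuous distribution $G$ that is strictly increasing on its compact interval support. Since $B$ follows a cutoff rule in $c$, its probability of pursuit is the optimal effort for $D(e;r,t)=v_t-hr-G^{-1}(e)$. The next result therefore contains the uniqueness statement in Appendix~B.2 of \citet{ding}.

\begin{theorem}[Uniqueness with graded pursuit]\label{th:effort}
Under \eqref{eq:domain2} and \eqref{eq:E}, the direct game with effort has a unique active equilibrium outcome. It satisfies $a_W\ge a_S$, and $a_W>0$ if and only if $D_1(0)>0$.
\end{theorem}

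\begin{proof}
For each $e$, Lemma~\ref{lem:selection} applies to $g=D(e;1,\cdot)$; write $\Phi_e$ for $\Phi_g$. At a price $y<\bar y$, both messages have positive probability. Up to positive factors, the marginal returns to effort $e$ are $\Phi_e(y)$ after a warning and $\bar D(e)-p\Phi_e(y)$ after silence. Each is continuous and strictly decreasing in $e$. The best responses $a_W(y)$ and $a_S(y)$ are therefore unique and continuous in $y$. Active equilibria correspond to the solutions $y<\bar y$ of $a_W(y)-a_S(y)=y$.

\emph{Existence.} We claim that $a_W(y)\ge a_S(y)$ for $y\le0$. Otherwise choose $e\in(a_W(y),a_S(y))$, so that $\Phi_e(y)<0<\bar D(e)-p\Phi_e(y)$. Lemma~\ref{lem:selection}(a) gives $D_1(e)<0$ and $\Phi_e(y)\ge D_1(e)$. Then \eqref{eq:domain2} yields $\bar D(e)-p\Phi_e(y)\le(1-p)D_0(e)<0$, a contradiction.

Hence there is no negative solution, and $a_W(y)-a_S(y)-y$ is nonnegative at $y=0$. It is negative near $\bar y$, where $a_W(y)=0$ by Lemma~\ref{lem:selection}(a). By continuity, a solution exists in $[0,\bar y)$.

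\emph{Uniqueness.} Suppose that $0\le y<y'<\bar y$ are both solutions. Then $a_W(y')>a_W(y)$ or $a_S(y')<a_S(y)$. In the first case, any $e\in(a_W(y),a_W(y'))$ has $\Phi_e(y)<0<\Phi_e(y')$, contrary to Lemma~\ref{lem:selection}(b). In the second case, choose $e\in(a_S(y'),a_S(y))$. Optimality after silence gives $p\Phi_e(y)<\bar D(e)<p\Phi_e(y')$. Since $e<a_S(y)\le a_W(y)$, we also have $\Phi_e(y)>0$. Thus $0<\Phi_e(y)<\Phi_e(y')$, again contrary to Lemma~\ref{lem:selection}(b).

\emph{Pursuit.} Let $y\ge0$ be the solution. If $D_1(0)\le0$, Lemma~\ref{lem:selection}(a) gives $\Phi_0(y)\le0$, so $a_W=0$. Conversely, $a_W=0$ forces $y=0$, and optimality then requires $\Phi_0(0)=F(b)D_1(0)\le0$.
\end{proof}

\end{document}
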